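\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs,hyperref}

\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqdef}{\stackrel{\scriptscriptstyle\rm def}{=}}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Random iterations for analytic feasibility problems]{A sharp recurrence threshold for local convergence of random iterations in analytic feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

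\begin{abstract}
We study the problem of finding an almost surely common zero of a uniformly analytic, possibly uncountable, family of maps, with no convexity and no regularity of the solution set. We show that the random gradient iteration with a constant step below the classical bound, started near a solution, converges at a polynomial rate with probability close to one, provided the driving stationary sequence satisfies a recurrence condition. For an irreducible countable Markov chain, it suffices that a return time have finite moments of every order $p<2$. This threshold is sharp. For every stationary renewal chain that lacks one of these moments, we give algebraic sets in $\R^3$ with a unique common point for which random projections diverge almost surely from every initial point outside a plane. As applications, we obtain locally convergent Markovian projection and proximal point algorithms for non-convex analytic problems.
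\end{abstract}

\maketitle

\section{Introduction}

Many problems in signal recovery, system identification and machine learning ask for a point that satisfies a large, possibly infinite, collection of constraints $x\in C_i$, $i\in I$. When the constraints are revealed one at a time by a random sequence $(\xi_n)$, the \emph{noise}, a natural method is the randomized projection algorithm
\begin{equation}\label{eq:intro}
X_{n+1}=X_n+\alpha\big(P_{C_{\xi_n}}(X_n)-X_n\big),\qquad \alpha\in(0,2).
\end{equation}

For closed convex subsets of $\R^k$, the correlations of the noise play no role in convergence. Matias and Pent\'on Machado \cite{MM}, extending the independent case of Hermer, Luke and Sturm \cite{HLS}, proved that if a solution exists, then \eqref{eq:intro} converges to one almost surely for \emph{every} ergodic stationary noise. Their argument rests on the fact that convex projections are paracontractions, so that no step increases the distance to a solution.

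This property is lost for non-convex constraints, and only local convergence can be expected. For two sets, it is known under transversality \cite{LM,DIL}, and Noll and Rondepierre \cite{NR} obtained it, with a polynomial rate, for two subanalytic sets one of which is H\"older regular. For the closely related stochastic gradient method with constant step, the results of \cite{BBM,VBS,LDB} use independent samples and a Polyak--\L ojasiewicz, strong growth or aiming condition. The first two of these already fail for the pair of equations $y=0$, $y=x^2$.

The aim of this paper is to find out how much of the theorem of \cite{MM} survives when convexity is replaced by analyticity, the family being infinite and the solution set arbitrarily singular. It turns out that the correlations now matter. Suppose that the noise is a stationary irreducible Markov chain on a countable set, and let $\tau$ be the return time to a state. In the convex case $\E\tau<\infty$ is all that is needed. We prove the following.
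\begin{itemize}
\item If $\E\tau^p<\infty$ for every $p<2$, then for every uniformly analytic family and every step below the classical bound, the iteration started near a solution converges at a polynomial rate with probability close to one. This is a case of Theorem \ref{th:one}, which also covers uncountable families and non-Markovian noises.
\item If $\E\tau^p=\infty$ for some $p<2$, then the renewal chain with return time $\tau$ makes \eqref{eq:intro} diverge almost surely, for $\alpha=1$ and an explicit family of smooth algebraic sets in $\R^3$, from every initial point outside a plane (Theorem \ref{th:two}).
\end{itemize}
For renewal chains this is a necessary and sufficient condition (Theorem \ref{th:three}).

Let us comment on the proof of Theorem \ref{th:one}. Theorem \ref{th:two} shows that an infinite analytic family need not have a common Lyapunov function, so descent has to be sought in the mean, over whole cycles of the noise. By Noetherianity, all the constraints are combinations of finitely many analytic functions $g=(g_1,\dots,g_r)$; this reduction is familiar in singular learning theory \cite{W}. An auxiliary function adapted to $g$ loses about $\varepsilon^2\log(1/\varepsilon)$, on average, during a cycle that starts with residual $\varepsilon$. A cycle of length $T\lesssim1/\varepsilon$ gives back at most $O(T^{3/2}\varepsilon^2)$. Longer cycles can eject the orbit, as they do in Theorem \ref{th:two}. We exclude them by proving that the residuals are $p$-summable for some $p<2$.

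The construction of the auxiliary function, which we give in full, draws on several earlier ideas. Kirchheim, Kopeck\'a and M\"uller \cite{KKM} studied products of linear projections through Whitney extensions with tangential gradient, and Drusvyatskiy and Larsson \cite{DL} built functions with gradient tangent to a stratification. The estimates are in the spirit of Lipschitz stratifications \cite{Mo,Pa} and of the regular cells of \cite{KP}. Lipschitz stratifications were applied to subgradient sequences in \cite{LS}.

\subsection*{Organization of the paper}
Section \ref{sc:main} contains the definitions and the main results. Section \ref{sc:app} applies them to projection and proximal point algorithms. All proofs are in Section \ref{sc:proofs}.

\section{Main results}\label{sc:main}

\subsection{Analytic stochastic feasibility problem}
Let $(I,\mathscr I,\nu)$ be a probability space and let $(\xi_n)_{n\ge0}$ be a stationary sequence with distribution $\nu$. A family of maps $F_i$, $i\in I$, from a neighborhood of $x^*\in\R^k$ to $\R^m$ is \emph{uniformly analytic at $x^*$} if $(i,x)\mapsto F_i(x)$ is measurable and the $F_i$ extend holomorphically, with a common bound, to a fixed complex ball centered at $x^*$. We look for a point of
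$$
C\eqdef\{x\colon F_i(x)=0\text{ for $\nu$-almost every }i\}
$$
by taking gradient steps on the functions $\frac12|F_i|^2$:
\begin{equation}\label{alg}
X_{n+1}=X_n-DF_{\xi_n}(X_n)^{\top}F_{\xi_n}(X_n),\qquad X_0=x_0 .
\end{equation}
The step size is absorbed in $F_i$. Our assumption on the maps is
\begin{itemize}
\item[(A)] the family is uniformly analytic at $x^*$, $F_i(x^*)=0$ for every $i$, and $\sup_i\|DF_i(x^*)\|^2<2$.
\end{itemize}
Nothing is assumed about the ranks of the derivatives or the geometry of $C$. For instance, let $\mathcal M(x,i)$ be a jointly analytic model, such as a $\tanh$ network, with parameter $x$ and input $i$ in a compact set. Then $F_i(x)=\sqrt\eta\,(\mathcal M(x,i)-\mathcal M(x^*,i))$ satisfies (A) if $\eta\sup_i\|D_x\mathcal M(x^*,i)\|^2<2$, and \eqref{alg} is online least squares training with step $\eta$.

We say that a random iteration \emph{converges locally at $x^*$} if there is $\gamma>0$ such that, for every neighborhood $W$ of $x^*$,
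$$
\lim_{x_0\to x^*}\PP\big(X_n\in W\text{ for all $n$, and }|X_n-X|=O(n^{-\gamma})\text{ for some }X\in C\big)=1 .
$$
The limit $X$ and the constant in $O(n^{-\gamma})$ are random.

\begin{definition}\label{df:rec}
The noise is \emph{quickly recurrent} if there is a filtration $(\mathscr F_n)$, with $\xi_n$ measurable for $\mathscr F_{n+1}$, having the following property. For every $a>0$ there are $c>0$ and almost surely finite stopping times $t_0<t_1<\cdots$ such that, with $T_j=t_{j+1}-t_j$,
\begin{itemize}
\item[(R1)] for every $p\in[1,2)$ there is a constant $K_p$ with $\E[T_j^p\mid\mathscr F_{t_j}]\le K_p$ for all $j$;
\item[(R2)] $\PP(\xi_n\in A\text{ for some }t_j\le n<t_{j+1}\mid\mathscr F_{t_j})\ge c$ for all $j$ and all $A\in\mathscr I$ with $\nu(A)\ge a$.
\end{itemize}
We call the interval $[t_j,t_{j+1})$ the $j$-th \emph{cycle}.
\end{definition}

Condition (R2) is related to the conditional excitation conditions of linear adaptive filtering \cite{Guo}, but it involves the noise only.

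\begin{example}
Independent sequences and, more generally, $\phi$-mixing sequences are quickly recurrent. Take $t_j=jN$, where $\phi(N)\le a/2$.
\end{example}

\begin{example}\label{ex:markov}
Let $(\xi_n)$ be a stationary positive Harris chain with kernel $Q$. Suppose that there is a petite set $S$ with $\nu(S)>0$ whose return time satisfies $\sup_{i\in S}\E_i\tau_S^p<\infty$ for all $p<2$. For an irreducible countable chain, $S$ may be a single state. Then the noise is quickly recurrent.

Indeed, by \cite[Proposition 5.5.5 and Theorem 10.4.9]{MT}, there are a probability vector $(b_n)$ and a measure $\psi$ equivalent to $\nu$ with $\sum b_nQ^n(i,\cdot)\ge\psi$ for $i\in S$. Given $a$, choose $c>0$ such that $\nu(A)\ge a$ implies $\psi(A)\ge2c$, and $N\ge1$ with $\sum_{n\ge N}b_n\le c$. Take $\mathscr F_n=\sigma(\xi_0,\dots,\xi_n)$ and let $(t_j)$ consist of every $N$-th visit to $S$.
\end{example}

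\begin{mtheorem}\label{th:one}
Assume {\rm(A)} and that the noise is quickly recurrent. Then the iteration \eqref{alg} converges locally at $x^*$.
\end{mtheorem}

The exponent $\gamma$ given by the proof depends on both the maps and the noise.

\subsection{Sharpness of the recurrence condition}
Let $\tau$ be a positive integer random variable with $\E\tau<\infty$. The \emph{renewal chain} with return time $\tau$ moves from each state $j\ge1$ to $j-1$, and from $0$ to an independent copy of $\tau-1$. Started from $\nu(j)=\PP(\tau>j)/\E\tau$, it is stationary and ergodic.

Identify $\R^3$ with $\mathbb C\times\R$. Define unit complex numbers by $c_1=1$ and $c_{j+1}=c_j\exp(-40\,\ii/\sqrt j)$. For an even integer $q\ge4$, put
\begin{equation}\label{eq:sets}
C_0=\{0\}\times\R,\qquad C_j=\{(z,s)\colon|z-c_j|=1+s^q\},\quad j\ge1 .
\end{equation}
These are smooth algebraic sets whose only common point is the origin.

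\begin{mtheorem}\label{th:two}
Let $(\xi_n)$ be a stationary renewal chain with $\E\tau^p=\infty$ for some $p<2$. If $q$ is large enough, there is a neighborhood $W$ of the origin such that the following holds with probability one. Every sequence in which $X_0\notin\mathbb C\times\{0\}$ and $X_{n+1}$ is a nearest point of $C_{\xi_n}$ to $X_n$ lies outside $W$ for infinitely many $n$, and does not converge.
\end{mtheorem}

Near the origin these projections have the form \eqref{alg} and satisfy (A), see Section \ref{sbs:last}. Hence Theorems \ref{th:one} and \ref{th:two} and Example \ref{ex:markov} give the following characterization.

\begin{mtheorem}\label{th:three}
For a stationary renewal chain with return time $\tau$, the following are equivalent:
\begin{itemize}
\item[(i)] the iteration \eqref{alg} converges locally for every family satisfying {\rm(A)};
\item[(ii)] $\E\tau^p<\infty$ for every $p<2$.
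\end{itemize}
\end{mtheorem}

\begin{remark}
With an independent noise of the same distribution $\nu$, the projections onto the sets \eqref{eq:sets} converge locally, by Theorem \ref{th:one}. So the divergence is caused by the correlations alone. We do not claim that (ii) is necessary for each individual Markov chain. Theorem \ref{th:three} says that no weaker condition on the law of a return time is sufficient.
\end{remark}

\section{Applications}\label{sc:app}

We give non-convex counterparts of the two algorithms considered in \cite{MM}.

\subsection{Non-convex feasibility problem}
Let $C_i$, $i\in I$, be closed subsets of $\R^k$ containing $x^*$. We call them \emph{uniformly analytic manifolds at $x^*$} if, in a fixed neighborhood of $x^*$, we have $C_i=\{G_i=0\}$, where the maps $G_i$ are uniformly analytic, take values in $\R^{m_i}$ with $m_i\le k$, and satisfy $DG_i(x^*)DG_i(x^*)^\top\ge c\,\mathrm{Id}$ for a fixed $c>0$. There is no restriction on how different sets meet.

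\begin{mtheorem}\label{th:proj}
Let the sets $C_i$ be uniformly analytic manifolds at $x^*$, let $\alpha\in(0,2)$, and let the noise be quickly recurrent. Then \eqref{eq:intro} converges locally at $x^*$, with $C=\{x\colon x\in C_i\text{ for $\nu$-almost every }i\}$.
\end{mtheorem}

\subsection{Randomized proximal point algorithm}
If the individual sets $\{G_i=0\}$ are singular, one can use proximal steps instead. Let the maps $G_i$ be uniformly analytic at $x^*$, with $G_i(x^*)=0$. For $\lambda>0$ and $x$ near $x^*$, let $J_i(x)$ be the minimizer of $y\mapsto\lambda|G_i(y)|^2+|y-x|^2$. We will see that it is unique.

\begin{mtheorem}\label{th:prox}
For such maps $G_i$, every $\lambda>0$, every $\alpha\in(0,2)$ and every quickly recurrent noise, the iteration
$$X_{n+1}=X_n+\alpha\big(J_{\xi_n}(X_n)-X_n\big)$$
converges locally at $x^*$, with $C=\{x\colon G_i(x)=0\text{ for $\nu$-almost every }i\}$.
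\end{mtheorem}

\section{Proofs}\label{sc:proofs}

We write $u\lesssim v$ if $u\le Kv$, and $u=O(v)$ if $|u|\le Kv$, where $K$ depends only on the fixed data. We put $\ell(t)=t\log(1/|t|)$ and $\ell(0)=0$. \emph{Definable} means globally subanalytic; see \cite{DM} for the standard properties of this class.

Sections \ref{sbs:prel} and \ref{sbs:U} are devoted to the following auxiliary result. Only its statement is used afterwards.

\begin{proposition}\label{pr:U}
Let $g_1,\dots,g_r$ be analytic near a closed ball $B\subset\R^k$. There is a definable function $\mu\colon B\to(0,1/e]$ with the following property. For each $z\in B$, setting $M=\log(1/\mu(z))$, there is a $C^1$ function $U=U_z$ such that, for $x,x+h\in B$,
\begin{gather}
\inner{\nabla g_j(x)}{\nabla U(x)}=\ell(g_j(x))+O(M|g_j(x)|),\qquad\nabla U(x)=O(M),\label{U1}\\
U(x+h)\le U(x)+\inner{\nabla U(x)}{h}+\tfrac12|h|^2\log(1/|h|)+O(M|h|^2),\label{U2}\\
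U(x)=\tfrac12|x-z|^2\log(1/|x-z|)+O(M|x-z|^2).\label{U3}
\end{gather}
The implied constants do not depend on $z$.
\end{proposition}

\subsection{Subanalytic preliminaries}\label{sbs:prel}
We use the preparation theorem of Parusi\'nski and Lion--Rolin \cite{Pa,LR}.

\begin{proposition}[{\cite[Theorem 2.4]{CM}}]\label{pr:prep}
Given finitely many definable sets and functions in $\R^n\times\R$, there is a finite definable partition of $\R^n\times\R$, compatible with the sets, each piece $A$ of which is either the graph of a function $\theta$ over a base $A'\subset\R^n$, or a band strictly between two graphs over $A'$, the values $\pm\infty$ being allowed. For a band there is a definable $\theta\colon A'\to\R$, with graph disjoint from $A$, such that each of the functions has on $A$ the form
$$
m_0\,V(m_1,\dots,m_s),\qquad m_j(x,t)=a_j(x)|t-\theta(x)|^{r_j}.
$$
Here the $a_j$ are definable, the $r_j$ are rational, the map $(m_1,\dots,m_s)$ is bounded, and $V$ is analytic and non-zero near the closure of its image.
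\end{proposition}

After subdividing, we may assume that the bases are smooth manifolds on which all these functions of $x$ are smooth.

\begin{lemma}\label{lm:grad}
Let $f$ be definable on a bounded open set $O\subset\R^n$. There is a closed definable set $Z\supset\partial O$ of dimension less than $n$ such that $f$ is smooth on $O\setminus Z$ and $|\nabla f(a)|\,d(a,Z)\lesssim|f(a)|$ there.
\end{lemma}

\begin{proof}
Apply Proposition \ref{pr:prep} with each coordinate in turn as $t$. Put into $Z$ the boundaries of all pieces and the closures of the graphs of all the functions $\theta$. In the interior of a band, $|\partial_tf|\lesssim|f|/|t-\theta(x)|$ and $|t-\theta(x)|\ge d((x,t),Z)$.
\end{proof}

A \emph{test} is a pair $(\Gamma,f)$, where $\Gamma$ is a smooth definable manifold and $f$ is a smooth definable function on it. Let $\GG$ be a finite family of tests, $\kappa\in\{0,1\}$ and $M\ge\kappa$. A vector $u$ is \emph{$(\GG,\kappa,M)$-admissible at $x$} if, for every $(\Gamma,f)\in\GG$ with $x\in\Gamma$,
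$$
u\in T_x\Gamma\qquad\text{and}\qquad|df_x(u)-\kappa\ell(f(x))|\le M|f(x)| .
$$

\begin{lemma}\label{lm:lift}
For every finite family $\GG$ of tests in $\R^n\times\R^e$ there is a finite family $\GG'$ in $\R^n$ with the following property. If $u$ is $(\GG',\kappa,M)$-admissible at $x$, then for every $t\in\R^e$ there is $w$ such that $(u,w)$ is $(\GG,\kappa,O(M))$-admissible at $(x,t)$.
\end{lemma}

\begin{proof}
By induction we may assume $e=1$. Apply Proposition \ref{pr:prep} to the manifolds and functions of $\GG$, the latter extended by zero. Let $\GG'$ consist of the bases $A'$ with the functions $\theta$, $a_j$ and, in the case of a graph, $f(\cdot,\theta(\cdot))$. If $(x,t)\in A$, put
$$w=d\theta_x(u)+\kappa\ell(t-\theta(x)).$$
Then $(u,w)$ is tangent to $A$, and for a graph there is nothing more to prove. For a band, the identity $\ell(ab)=a\ell(b)+b\ell(a)$ gives $dm_j(u,w)=\kappa\ell(m_j)+O(M|m_j|)$. For $j\ge1$ this is $O(M)$. Hence $\log|V(m_1,\dots,m_s)|$ is bounded and its derivative along $(u,w)$ is $O(M)$. The product rule finishes the proof.
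\end{proof}

\begin{lemma}\label{lm:dec}
There are compact definable sets $\emptyset=\Sigma_0\subset\dots\subset\Sigma_L=B$ and finite families of tests $\GG_0\supset\dots\supset\GG_L$, where $\GG_L$ contains the restrictions of the $g_j$ to the interior and to the boundary of $B$, such that the following holds for $l\ge1$. Put $S_l=\Sigma_l\setminus\Sigma_{l-1}$ and $\rho_l=d(\cdot,\Sigma_l)$.
\begin{itemize}
\item[(a)] $S_l$ is a point or, after permuting coordinates, the graph of a smooth map $\varphi$ over an open set, with $|D\varphi|\lesssim1$ and $|D^2\varphi(a)|\lesssim1/\rho_{l-1}(a,\varphi(a))$.
\item[(b)] Every $e\in T_xS_l$ is $(\GG_l,0,O(|e|/\rho_{l-1}(x)))$-admissible at $x$.
\item[(c)] If $u$ is $(\GG_l,\kappa,M)$-admissible at $x\in S_l$, then $u\in T_xS_l$ and $d\Pi_x(u)=O(M)$, where $\Pi_x$ is the orthogonal projection onto $T_xS_l$.
\item[(d)] If $u$ is $(\GG_{l-1},\kappa,M)$-admissible at $y$, then at every $x$ there is a $(\GG_l,\kappa,O(M))$-admissible vector
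$$w=u+\kappa(x-y)\log(1/|x-y|)+O(M|x-y|).$$
\end{itemize}
\end{lemma}

\begin{proof}
We proceed downwards from $B$ and number the sets at the end. Suppose that $\Sigma_l$, of dimension $n$, and a provisional family $\GG_l$ are given. Up to a set of dimension less than $n$, $\Sigma_l$ is a finite disjoint union of $n$-dimensional smooth graphs with bounded derivative. Pick one of them, $\Gamma_0$, the graph of $\varphi$. Add to $\GG_l$ the entries of $\Pi_x$ as functions on $\Gamma_0$. This gives (c).

If $n=0$, let $S_l=\Gamma_0$. Otherwise, apply Lemma \ref{lm:grad} to the entries of $D\varphi$. For each $(\Gamma,f)\in\GG_l$, apply it also to $f(a,\varphi(a))$ on the interior of $\{a\colon(a,\varphi(a))\in\Gamma\}$. Let $Z$ be the union of the resulting sets and of the boundaries of the sets just mentioned. Define $S_l$ by removing from $\Gamma_0$ the part above $Z$ and the closure of $\Sigma_l\setminus\Gamma_0$. Only a set of dimension less than $n$ is removed, and $\Sigma_{l-1}=\Sigma_l\setminus S_l$ is compact.

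The set $S_l$ is the graph of $\varphi$ over an open set $O$. A shortest segment from $a\in O$ to $\partial O$ lifts to a curve of comparable length that ends in $\Sigma_{l-1}$. Therefore
\begin{equation}\label{eq:inner}
\rho_{l-1}(a,\varphi(a))\lesssim d(a,\partial O)\le d(a,Z),
\end{equation}
and (a) and (b) follow from Lemma \ref{lm:grad}.

Next apply Lemma \ref{lm:lift}, in the variables $(y,x)$, to the tests of $\GG_l$ regarded as functions of $x$ and to the coordinates of $x-y$. Let $\GG_{l-1}=\GG_l\cup\GG'$. Since $\ell(h_j)=h_j\log(1/|h|)+O(|h|)$ for every vector $h$, we get (d).

Finally, $\Sigma_{l-1}$ has smaller dimension than $\Sigma_l$ or needs one graph fewer, so the process stops.
\end{proof}

\subsection{Proof of Proposition \ref{pr:U}}\label{sbs:U}
Fix $z\in B$. Let $M-1$ be the largest of the numbers $0$ and $|\log|f(z)||$, where $(\Gamma,f)\in\GG_0$, $z\in\Gamma$ and $f(z)\ne0$. Then $\mu(z)=e^{-M}$ is definable, and the zero vector is $(\GG_0,1,M)$-admissible at $z$.

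Replace each $\Sigma_l$ by $\Sigma_l\cup\{z\}$ and each $S_l$ by $S_l\setminus\{z\}$, and put $S_0=\{z\}$. The distances $\rho_l$ only decrease, so (a)--(d) persist with the same constants. The proof of \eqref{eq:inner} also applies unchanged. For $x\in B$, let $\Pi_x$ refer to the piece containing $x$, and put $N_x=\mathrm{Id}-\Pi_x$.

\medskip\noindent\emph{Step 1: geometry of the pieces.}
Let $l\ge1$. By (a) and \eqref{eq:inner}, near $p\in S_l$ and at the scale $\rho_{l-1}(p)$, the set $S_l$ is a single graph of bounded curvature. This has the following standard consequences, with a small fixed $c>0$. For $p,p'\in S_l$,
\begin{equation}\label{eq:curv}
\|\Pi_p-\Pi_{p'}\|\lesssim\frac{|p-p'|}{\rho_{l-1}(p)},\qquad|N_p(p'-p)|\lesssim\frac{|p-p'|^2}{\rho_{l-1}(p)} .
\end{equation}
If $|p-p'|\le c\rho_{l-1}(p)$, the two points are joined in $S_l$ by a path of length $O(|p-p'|)$. On the tube $\{\rho_l<c\rho_{l-1}\}$, the nearest point $\pi(x)\in\Sigma_l$ is unique, lies in $S_l$ and depends smoothly on $x$. Moreover, $n(x)=x-\pi(x)$ satisfies
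\begin{equation}\label{eq:tube}
Dn(x)=N_{\pi(x)}+O(\rho_l(x)/\rho_{l-1}(x)).
\end{equation}

We also have
\begin{equation}\label{eq:verdier}
\|N_y\Pi_p\|\lesssim|p-y|/\rho_{l-1}(p)\qquad\text{for }p\in S_l,\ y\in B .
\end{equation}
This is trivial for $y\in\Sigma_{l-1}$ and follows from \eqref{eq:curv} for $y\in S_l$. If $y\in S_j$ with $j>l$, let $e\in T_pS_l$ be a unit vector. Since $\GG_l\supset\GG_{j-1}$, properties (b), (d) and (c) give a vector of $T_yS_j$ within $O(|p-y|/\rho_{l-1}(p))$ of $e$.

\medskip\noindent\emph{Step 2: one function for each piece.}
For $x\in\R^k$ and $r>0$, let $p_l$ be a nearest point of $\Sigma_l$ to $x$, and put
$$
\lambda_0=\log\frac1{\rho_0(x)+r},\qquad\lambda_l=\log\frac{\rho_{l-1}(x)+r}{\rho_l(x)+r}\quad(l\ge1).
$$
We construct $C^1$ functions $\psi_l$ that vanish on $\Sigma_l$ together with their gradients and satisfy
\begin{equation}\label{eq:bump}
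\nabla\psi_l(x+h)-\nabla\psi_l(x)=\lambda_lN_{p_l}h+O(r)\qquad\text{for }|h|\le r .
\end{equation}

Let $l\ge1$. Take a regularized distance $\sigma$ to $\Sigma_{l-1}$ \cite[Chapter VI]{St}, scaled so that $\rho_{l-1}\lesssim\sigma\le c\rho_{l-1}/2$. It satisfies $|\nabla\sigma|\lesssim1$ and $|D^2\sigma|\lesssim1/\sigma$. Let $\chi$ be smooth on $(0,\infty)$, equal to $\frac12t^2\log(1/t)+\frac14t^2$ for $t\le1/2$ and to $0$ for $t\ge1$. Put $t=\rho_l/\sigma$ and $\psi_l=\sigma^2\chi(t)$, with $\psi_l=0$ on $\Sigma_{l-1}$. On the tube,
$$
\nabla\psi_l=H+n\chi_1(t)+\sigma\chi_2(t)\nabla\sigma,\qquad H=n\log_+(\sigma/|n|),
$$
where $\chi_1,\chi_2$ are Lipschitz and vanish at $0$ and on $[1,\infty)$. Extend the three terms by zero. The last two are $O(\rho_{l-1})$ and have bounded local Lipschitz constants off $\Sigma_{l-1}$, so they are Lipschitz on $\R^k$. It remains to prove \eqref{eq:bump} for $H$. Write $\rho=\rho_{l-1}(x)$ and $\delta=\rho_l(x)$, and let $c_1>0$ be small.

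Suppose that $\delta+r\le c_1\rho$ and $|x'-x|\le r$. Then $\log(\sigma(x')/\sigma(x))=O(r/\rho)$, and
$$0\le|n(x')|\log\frac{\delta+r}{|n(x')|}\le\delta+r-|n(x')|\le2r .$$
Hence $H(x')=n(x')\log(\sigma(x)/(\delta+r))+O(r)$. This logarithm is $\lambda_l+O(1)$. By \eqref{eq:curv} and \eqref{eq:tube}, $n(x+h)-n(x)=N_{p_l}h+O(r(\delta+r)/\rho)$. Since $\lambda_l(\delta+r)/\rho$ is bounded, \eqref{eq:bump} follows.

Suppose that $\delta+r>c_1\rho$, so that $\lambda_l=O(1)$. If $r\ge c_1\rho/4$, use $|H|\le\rho_{l-1}$. Otherwise $\rho_l\ge c_1\rho/2$ on the ball of radius $r$ about $x$, and $H$ has a bounded Lipschitz constant there. In both cases $H(x+h)-H(x)=O(r)$.

For $l=0$, put $n(x)=x-z$ and $\psi_0=\frac12|n|^2\log(1/|n|)+\frac14|n|^2$. Then $\nabla\psi_0=n\log(1/|n|)$, and the first computation applies with $\sigma=1$ for every $r$.

\medskip\noindent\emph{Step 3: a matrix estimate.}
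Put $A_l(x,r)=\sum_{j\le l}\lambda_jN_{p_j}$. We claim that, if $x\notin\Sigma_l$, $y\in B$ and $|x-y|\le\rho_l(x)$, then
\begin{equation}\label{eq:comm}
A_l(x,r)N_y=\log\frac1{\rho_l(x)+r}\,N_y+O(1)\qquad\text{for all }r\ge0 .
\end{equation}
The sum of the $\lambda_j$ telescopes and $\Pi_{p_0}=0$. So it is enough to bound $\lambda_j\|\Pi_{p_j}N_y\|$ for $1\le j\le l$. Let $t=\rho_j(x)/\rho_{j-1}(x)$, so that $0\le\lambda_j\le\log(1/t)$. The bound is clear if $t\ge1/2$. Otherwise $p_j\in S_j$, $\rho_{j-1}(p_j)\ge\rho_{j-1}(x)/2$ and $|p_j-y|\le2\rho_j(x)$. Then \eqref{eq:verdier} gives $\|\Pi_{p_j}N_y\|\lesssim t$, and the claim follows.

\medskip\noindent\emph{Step 4: induction on the pieces.}
We construct functions $U_l$, with $U_l(z)=0$ and $\nabla U_l(z)=0$, such that $\nabla U_l$ is $(\GG_l,1,O(M))$-admissible at every point of $\Sigma_l$ and
\begin{equation}\label{eq:exp}
\nabla U_l(x+h)-\nabla U_l(x)=A_l(x,r)h+O(Mr)\qquad\text{for }|h|\le r .
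\end{equation}
We start with $U_0=\psi_0$. Suppose that $U_{l-1}$ is given. For $x\in S_l$, split $\nabla U_{l-1}(x)=v(x)+\eta(x)$ into its tangential and normal parts.

Let $y$ be a nearest point of $\Sigma_{l-1}$ to $x$, and let $\rho=|x-y|$. Then $N_y(x-y)=x-y$, so \eqref{eq:exp} and \eqref{eq:comm} give
$$\nabla U_{l-1}(x)=\nabla U_{l-1}(y)+(x-y)\log(1/\rho)+O(M\rho).$$
By (d), this lies within $O(M\rho)$ of a $(\GG_l,1,O(M))$-admissible vector $w$, which is tangent to $S_l$ by (c). Therefore
\begin{equation}\label{eq:eta}
|\eta(x)|\lesssim M\rho_{l-1}(x).
\end{equation}
Applying (b) to $v(x)-w$, we see that $v(x)$ is $(\GG_l,1,O(M))$-admissible.

Next we differentiate $\eta$ along a smooth path in $S_l$ with unit velocity $e$. By \eqref{eq:exp}, $\nabla U_{l-1}$ is locally Lipschitz off $\Sigma_{l-1}$, and almost everywhere on the path the derivative of $\eta$ equals
$$
-d\Pi_x(e)v-d\Pi_x(e)\eta+N_xA_{l-1}(x,0)e+O(M).
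$$
By the symmetry of the second fundamental form, $d\Pi_x(e)v=d\Pi_x(v)e$, which is $O(M)$ by (c). The second term is $O(M)$ by \eqref{eq:curv} and \eqref{eq:eta}. The third is $O(1)$ by the transpose of \eqref{eq:comm} with $y=x$, because $N_xe=0$.

Extend $\eta$ by zero to $\Sigma_{l-1}$. For all $p,p'\in\Sigma_l$ we obtain
$$
|\eta(p)-\eta(p')|\lesssim M|p-p'|,\qquad|\inner{\eta(p)}{p'-p}|\lesssim M|p-p'|^2 .
$$
Indeed, if $|p-p'|\ge c\rho_{l-1}(p)$, both bounds follow from \eqref{eq:eta}. Otherwise, the first follows by integrating along a path, and the second from \eqref{eq:curv} and \eqref{eq:eta}.

By Whitney's extension theorem \cite[Chapter VI]{St}, there is a function $\Phi$ on $\R^k$, with $O(M)$-Lipschitz gradient, such that $\Phi=0$ and $\nabla\Phi=\eta$ on $\Sigma_l$. Put $U_l=U_{l-1}-\Phi+\psi_l$. Its gradient equals $\nabla U_{l-1}$ on $\Sigma_{l-1}$ and $v$ on $S_l$, and \eqref{eq:exp} follows from \eqref{eq:bump}. This completes the induction.

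Finally, let $U=U_L$. Admissibility gives the first part of \eqref{U1}. For $x\in B$ we have $A_L(x,r)\le\log(1/r)\,\mathrm{Id}$, with equality at $x=z$. So \eqref{eq:exp} at $z$ bounds $\nabla U$. Integrating \eqref{eq:exp} along segments, with $r=|h|$, gives \eqref{U2} and \eqref{U3}. \qed

\subsection{Estimates along a cycle}
From now on we assume (A). The next lemma is a form of Cartan's division with bounds.

\begin{lemma}\label{lm:noether}
After discarding a $\nu$-null set of indices, there are a closed ball $B$ centered at $x^*$, an analytic map $g=(g_1,\dots,g_r)$ defined near $B$, and $a>0$ such that, on $B$,
$$
F_i=Q_i\,g,\qquad|F_i|\le|g|\le1,\qquad\int|F_i|^2\,d\nu(i)\ge2a|g|^2 .
$$
Here the matrix functions $Q_i$ and their derivatives are uniformly bounded.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the separable real Hilbert space of square integrable holomorphic functions on the given complex ball that are real at real points. Let $E_0$ consist of the functions $\int\inner{\phi(i)}{F_i(\cdot)}\,d\nu(i)$ with $\phi\in L^2(\nu;\R^m)$, and let $E$ be its closure in $\mathcal H$. Testing against a countable dense subset of $E^\perp$ shows that the components of almost every $F_i$ lie in $E$.

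The ring of analytic germs at $x^*$ is Noetherian. So the ideal $\mathfrak a$ generated by $E_0$ has generators $g_1,\dots,g_r\in E_0$. By the Cauchy--Schwarz inequality, $|g|^2\lesssim\int|F_i|^2d\nu$. By Krull's theorem, $\mathfrak a=\bigcap_n(\mathfrak a+\mathfrak m^n)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathfrak a+\mathfrak m^n$ is a linear condition on finitely many Taylor coefficients, so the germs of all elements of $E$ lie in $\mathfrak a$.

For large $n$, let $E_n$ be the set of $f\in E$ that can be written as $\sum q_jg_j$ on the complex ball of radius $1/n$, with $q_j$ holomorphic, real at real points and bounded by $n$. These sets cover $E$. They are convex, symmetric and, by Montel's theorem, closed. By Baire's theorem, one of them is a neighborhood of $0$ in $E$. Together with Cauchy's estimates, this gives the matrices $Q_i$. It remains to multiply $g$ by a constant and shrink the ball.
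\end{proof}

Almost surely, the noise avoids the discarded indices. Note that $C\cap B=\{g=0\}\cap B$ and that the points of this set are fixed by every step. Shrinking $B$, we assume that $\|DF_i\|^2\le\bar\alpha<2$ on $B$.

Consider $T\ge1$ steps $x_0,\dots,x_T$ of \eqref{alg} with arbitrary indices $i_0,\dots,i_{T-1}$, and write $R_n=|F_{i_n}(x_n)|$.

\begin{lemma}\label{lm:cycle}
There is $c_0>0$ with the following property. If $x_0$ is close enough to $x^*$, $\sup_i|F_i(x_0)|\le\varepsilon$ and $T\varepsilon\le c_0$, then the points $x_n$ stay in $B$, and
$$
|x_n-x_0|^2\le T\varepsilon^2/c_0\le\varepsilon,\qquad\sum_{n<T}R_n\lesssim T\varepsilon .
$$
\end{lemma}

\begin{proof}
Let $D_n=|x_n-x_0|^2$. As long as $x_n\in B$, Taylor's formula gives
$$DF_{i_n}(x_n)(x_n-x_0)=F_{i_n}(x_n)+O(\varepsilon+D_n).$$
Since $|x_{n+1}-x_n|^2\le\bar\alpha R_n^2$, there is a constant $K_0$ such that
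\begin{align*}
D_{n+1}&\le D_n-(2-\bar\alpha)R_n^2+O\big(R_n(\varepsilon+D_n)\big)\\
&\le D_n-(1-\bar\alpha/2)R_n^2+K_0(\varepsilon^2+D_n^2).
\end{align*}
Take $c_0\le1/(2K_0)$, with $\sqrt{c_0}$ less than half the radius of $B$. By induction, $D_n\le2K_0n\varepsilon^2\le\varepsilon$ and $x_n\in B$. Summing gives $\sum R_n^2\lesssim T\varepsilon^2$, and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

Apply Proposition \ref{pr:U} to $g$ and $B$, and write $M(z)=\log(1/\mu(z))$.

\begin{lemma}\label{lm:descent}
There is $c_2>0$ such that, if $x_0$ is close enough to $x^*$, $\varepsilon=|g(x_0)|>0$ and $T\varepsilon\le c_0$, then for every $z\in B$,
$$
U_z(x_T)-U_z(x_0)\le-c_2\log(1/\varepsilon)\sum_{n<T}R_n^2+O\big(M(z)T^{3/2}\varepsilon^2\big).
$$
\end{lemma}

\begin{proof}
Consider one step $h=-DF(x)^\top F(x)$, where $F=F_i$ and $g(x)\ne0$. Put $\Lambda=\log(1/|g(x)|)\ge0$. By \eqref{U1}, $Dg\,\nabla U=\Lambda g+O(M|g|)$. Since $F=Q_ig$, it follows that $DF\,\nabla U=\Lambda F+O(M|g|)$, and so
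$$\inner{\nabla U}{h}=-\Lambda|F|^2+O(M|F||g|).$$
Moreover, $|h|^2\log(1/|h|)\le\Lambda|h|^2+|h||g|$ and $|h|^2\le\bar\alpha|F|^2$. Now \eqref{U2} yields
$$
U(x+h)-U(x)\le-(1-\bar\alpha/2)\Lambda|F|^2+O(M|F||g|).
$$
By Lemma \ref{lm:cycle}, $|g(x_n)|\lesssim\sqrt T\varepsilon\lesssim\sqrt\varepsilon$. Hence $\Lambda\ge\frac13\log(1/\varepsilon)$ at every step, and $\sum R_n|g(x_n)|\lesssim T^{3/2}\varepsilon^2$. Summing over the steps proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}
Take the stopping times of Definition \ref{df:rec} for the number $a$ of Lemma \ref{lm:noether}. Write $\E_j$ and $\PP_j$ for conditioning on $\mathscr F_{t_j}$, and put $Y_j=X_{t_j}$ and $\varepsilon_j=|g(Y_j)|$. Call the $j$-th cycle \emph{short} if $T_j\varepsilon_j\le c_0$.

\medskip\noindent\emph{Step 1: descent in the mean.}
By Lemma \ref{lm:noether}, for every $x\in B$ the set $\{i\colon|F_i(x)|^2\ge a|g(x)|^2\}$ has measure at least $a$. By (R1), there is $N$ such that $\PP_j(T_j>N)\le c/2$. Then (R2) gives
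$$
\E_j\Big[\mathbf 1_{\{T_j\le N\}}\sum_{t_j\le n<t_{j+1}}|F_{\xi_n}(x)|^2\Big]\ge\frac{ac}2|g(x)|^2 .
$$
By continuity in $x$, we may substitute $x=Y_j$. In a cycle of length at most $N$ we have $|F_{\xi_n}(Y_j)|\lesssim\sum_{t_j\le n'\le n}|F_{\xi_{n'}}(X_{n'})|$, and such a cycle is short if $Y_j$ is close to $x^*$. So Lemma \ref{lm:descent} and (R1) with $p=3/2$ show that, for $Y_j$ in a fixed neighborhood $B_1$ of $x^*$,
\begin{equation}\label{eq:drift}
\E_j\big[\mathbf 1_{\rm short}\big(U_z(Y_{j+1})-U_z(Y_j)\big)\big]\le-\big(c_3\log(1/\varepsilon_j)-K_1M(z)\big)\varepsilon_j^2
\end{equation}
with constants $c_3,K_1>0$. Both sides vanish if $\varepsilon_j=0$.

Let $r(z)=\mu(z)^K$, where $K$ is a large integer. For $z\in C\cap B$ and $x\in B$ we have $|g(x)|\lesssim|x-z|$. Using also \eqref{U3}, we can choose $K$ independently of $z$ so that:
\begin{itemize}
\item $|x-z|^2\le U_z(x)\le|x-z|$ whenever $|x-z|\le r(z)^{1/3}$;
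\item if $Y_j\in B_1$ and $|Y_j-z|\le r(z)$, then the right side of \eqref{eq:drift} is at most $-\varepsilon_j^2$, and a short cycle ends within $r(z)^{1/3}$ of $z$.
\end{itemize}

Fix a closed ball $B_0\subset B_1$, centered at $x^*$, of radius less than $r(x^*)^4$. Let $\Omega_j\in\mathscr F_{t_j}$ be the event that the orbit stays in $B$ up to time $t_0$, that $Y_0,\dots,Y_j\in B_0$, and that the cycles $0,\dots,j-1$ are short. Put $e_j=\varepsilon_j$ on $\Omega_j$ and $e_j=0$ elsewhere.

We freeze the orbit when these conditions fail. Let $Z_0=Y_0$ on $\Omega_0$ and $Z_0=x^*$ elsewhere. Let $Z_{j+1}=Y_{j+1}$ if $\Omega_j$ occurs and the $j$-th cycle is short, and $Z_{j+1}=Z_j$ otherwise. For $z\in C\cap B$ we have shown that
\begin{equation}\label{eq:super}
\E_j\,U_z(Z_{j+1})\le U_z(Z_j)-e_j^2\qquad\text{on }\{|Z_j-z|\le r(z)\}.
\end{equation}
For $z=x^*$ this inequality holds everywhere, and $0\le U_{x^*}(Z_j)\le1$. Consequently,
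\begin{equation}\label{eq:global}
\E_j\sum_{m\ge j}e_m^2\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: choosing a nearby solution.}
For $x\in B_0$, let
$$
\zeta(x)=\inf\{|x-z|\colon z\in C\cap B_0,\ |x-z|<r(z)^4\}.
$$
The point $z=x^*$ is always allowed, so $\zeta$ is a bounded definable function. If $x_n\to z\in C\cap B_0$, then $\zeta(x_n)\le|x_n-z|$ for large $n$. By compactness, the definable function $t\mapsto\sup\{\zeta(x)\colon|g(x)|\le t\}$ tends to $0$ with $t$. By Puiseux's theorem, it is $O(t^{4\beta})$ for some $\beta\in(0,1)$. Hence, for a suitable $K_2$, the set $B_0\setminus C$ is covered by countably many of the relatively open sets
$$
O_z=\big\{x\in B_0\colon|x-z|<\min\big(r(z)^4,K_2|g(x)|^{4\beta}\big)\big\},\qquad z\in C\cap B_0 .
$$

On $\Omega_j\cap\{Z_j\in O_z\}$, put $d=|Z_j-z|$, and let $m^*$ be the first $m\ge j$ with $|Z_m-z|>d^{1/4}$. Since $d^{1/4}<r(z)$, optional stopping in \eqref{eq:super} gives
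$$
\E_j\sum_{j\le m<m^*}e_m^2+\sqrt d\;\PP_j(m^*<\infty)\le U_z(Z_j)\le d .
$$
Thus $\PP_j(m^*<\infty)\le\sqrt d$. Using \eqref{eq:global} from time $m^*$ on, we conclude that, on $\Omega_j$,
\begin{equation}\label{eq:holder}
\E_j\sum_{m\ge j}e_m^2\lesssim e_j^{2\beta},\qquad\PP_j\Big(\sup_{m\ge j}|Z_m-Z_j|>K_3e_j^\beta\Big)\lesssim e_j^{2\beta}
\end{equation}
for a constant $K_3$. If $e_j=0$ on $\Omega_j$, the orbit is constant from then on and \eqref{eq:holder} is trivial.

\medskip\noindent\emph{Step 3: all cycles are short.}
Let $j_s$ be the first $j$ such that $\Omega_j$ occurs and $e_j\le2^{-s}$. Applying \eqref{eq:holder} at the times $0$ and $j_s$, we get
$$
\E_0\sum_je_j^2\,\mathbf 1_{\{e_j\le2^{-s}\}}\lesssim\min(e_0,2^{-s})^{2\beta}\le e_0^\beta\,2^{-\beta s}.
$$
Let $p=2-\beta/2$. Splitting according to the dyadic size of $e_j$ gives
$$\E_0\sum_je_j^p\lesssim\sum_{s\ge0}2^{\beta s/2}\,e_0^\beta\,2^{-\beta s}\lesssim e_0^\beta .$$
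By (R1) for this $p$ and Markov's inequality,
$$
\PP_0\big(T_je_j>c_0\text{ for some }j\big)\le K_p\,c_0^{-p}\,\E_0\sum_je_j^p\lesssim e_0^\beta .
$$

The steps are uniformly Lipschitz and fix $x^*$, and $t_0$ is finite. So, as $x_0\to x^*$, we have $\PP(\Omega_0)\to1$ and $Z_0\to x^*$ in probability. By \eqref{eq:holder}, also $\sup_j|Z_j-x^*|\to0$ in probability. It follows that the probability of $\Omega_\infty=\bigcap_j\Omega_j$ tends to one. On this event, $|X_n-Y_j|\le\sqrt{\varepsilon_j}$ throughout the $j$-th cycle. So the whole orbit stays in any given neighborhood of $x^*$ with probability tending to one.

\medskip\noindent\emph{Step 4: convergence and rate.}
We argue almost surely on $\Omega_\infty$, and allow random constants. By \eqref{eq:global}, $\sum\varepsilon_j^2<\infty$, whence $j_s=O(4^s)$. By \eqref{eq:holder} and the Borel--Cantelli lemma,
$$\sup_{j\ge j_s}|Y_j-Y_{j_s}|\le K_32^{-\beta s}\qquad\text{for all large }s.$$
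Therefore $Y_j$ converges to a point $X$, which lies in $C$, and $|Y_j-X|=O(j^{-\beta/2})$. Throughout the $j$-th cycle, $|X_n-X|=O(j^{-\beta/4})$. Finally, $\sum_{j\ge1}T_j/j^2$ has finite expectation, so $t_j=O(j^2)$. The theorem follows with $\gamma=\beta/8$. \qed

\subsection{Proofs of Theorems \ref{th:proj} and \ref{th:prox}}\label{sbs:last}
In each case we write the iteration in the form \eqref{alg}, verify (A), and apply Theorem \ref{th:one}.

\begin{proof}[Proof of Theorem \ref{th:proj}]
Let $x$ be close to $x^*$. Every nearest point $y\in C_i$ satisfies $|y-x^*|\le2|x-x^*|$ and
$$y+DG_i(y)^\top v=x,\qquad G_i(y)=0,$$
with a multiplier $v=O(|x-x^*|)$. At $(y,v)=(x^*,0)$, the derivative of this system has a uniformly bounded inverse. By the holomorphic inverse function theorem, the projections $P_{C_i}$ are single-valued and uniformly analytic at $x^*$.

Put $F_i(x)=\sqrt\alpha\,(x-P_{C_i}(x))$. Then $\frac12|F_i|^2=\frac\alpha2d(\cdot,C_i)^2$ has gradient $\alpha(x-P_{C_i}(x))$. Moreover, $DF_i(x^*)$ is $\sqrt\alpha$ times an orthogonal projection, so (A) holds.
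\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prox}]
Comparison with $x^*$ shows that a minimizer $y$ exists and satisfies $|y-x|\le|x-x^*|$. It solves $y+\lambda DG_i(y)^\top G_i(y)=x$. At $x^*$, the derivative of the left side is $\mathrm{Id}+\lambda H_i$, where $H_i=DG_i(x^*)^\top DG_i(x^*)\ge0$. As before, the maps $J_i$ are single-valued and uniformly analytic.

Put
$$F_i(x)=\sqrt\alpha\,\big(\sqrt\lambda\,G_i(J_i(x)),\;x-J_i(x)\big).$$
Near $x^*$, this map has the same zeros as $G_i$. The gradient of $\frac12|F_i|^2$ is $\alpha(x-J_i(x))$. Its Hessian at $x^*$ is
$$DF_i(x^*)^\top DF_i(x^*)=\alpha\big(\mathrm{Id}-(\mathrm{Id}+\lambda H_i)^{-1}\big)\le\alpha\,\mathrm{Id},$$
so (A) holds.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}
We first choose $p\in[1,3/2]$ and $p'<p+1/2$ such that
$$\E\tau^p<\infty,\qquad\E\tau^{p'}=\infty .$$
If $\E\tau^{3/2}<\infty$, take $p=3/2$ and use the hypothesis. Otherwise, one of the pairs $(5/4,3/2)$ and $(1,5/4)$ works. Put $\theta=1/(p+1/2)$, so that $1/2\le\theta<1/p'$. Let $q$ be so large that
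\begin{equation}\label{eq:q}
\theta q/(q-2)<1/p' .
\end{equation}

The sets \eqref{eq:sets} are uniformly analytic manifolds at the origin. So Lemma \ref{lm:cycle} applies, with $R_n$ equal to the length of the $n$-th step. Let $W$ be a small ball about the origin. After its first visit to $0$, the chain runs through cycles $T-1,T-2,\dots,0$, whose lengths $T_1,T_2,\dots$ are independent copies of $\tau$.

The idea is that a long cycle ejects the orbit unless $s$ is very small, while $s$ cannot decrease fast enough. If $(z',s')$ is a nearest point of $C_j$ to $(z,s)$, with $j\ge1$, then the step is normal to $C_j$. This gives
\begin{equation}\label{eq:s}
|s'-s|=q|s'|^{q-1}|z'-z| .
\end{equation}
Projection onto $C_0$ does not change $s$. In particular, $s$ never vanishes along the orbit. For $(z,s)\in W$, rotational symmetry also shows that $z'-c_j$ is a positive multiple of $z-c_j$.

\begin{lemma}\label{lm:eject}
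If the orbit stays in $W$ during a cycle of sufficiently large length $T$, then $s^q<8000/T$ at some point of this cycle.
\end{lemma}

\begin{proof}
Let $\delta=40/\sqrt T$, and suppose that $b=s^q\ge5\delta^2$ throughout the cycle. Consider the step from $C_{j+1}$ to $C_j$, where $T/2\le j\le T-2$. Here $c_j=e^{\ii\omega}c_{j+1}$ with $\delta\le\omega\le\sqrt2\,\delta$. Write
$$z=c_{j+1}\big(1-(1+b)e^{-\ii\phi}\big),\qquad z'=c_j\big(1-(1+b')e^{-\ii\phi'}\big).$$
Since $W$ is small, we can take $|\phi|,|\phi'|\le1$. As $c_j-z'$ is a positive multiple of $c_j-z$, we have
$$\phi'-\phi=\arg w,\qquad w=(1+b)e^{\ii\omega}+e^{-\ii\phi}(1-e^{\ii\omega}).$$
Now $|w|\le2$, and
\begin{align*}
\operatorname{Im}w&=(b+1-\cos\phi)\sin\omega-(1-\cos\omega)\sin\phi\\
&\ge\frac\omega2\Big(b+\frac{\phi^2}4-\omega|\phi|\Big)\ge\frac\omega2\Big(b+\frac{\phi^2}8-2\omega^2\Big)\ge\frac\delta{16}(\delta^2+\phi^2).
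\end{align*}
Hence $\phi'\ge\phi+\Delta$, where $\Delta=\delta(\delta^2+\phi^2)/32$. For $t\in[\phi,\phi+\Delta]$ we have $\delta^2+t^2\le4(\delta^2+\phi^2)$. Therefore
$$\arctan(\phi'/\delta)-\arctan(\phi/\delta)\ge\delta^2/128 .$$
There are at least $T/3$ consecutive steps of this kind. The total increase is at least $1600/384>\pi$, which is impossible.
\end{proof}

By the law of large numbers and the second Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:as}
\sum_{m\le n}T_m^p=O(n),\qquad T_n\ge n^{1/p'}\ \text{ for infinitely many }n .
\end{equation}
Fix such a realization of the noise, and suppose that some orbit with $X_0\notin\mathbb C\times\{0\}$ eventually stays in $W$. From here on, constants may depend on the realization and on the orbit.

Put $\sigma=|s|^{2-q}$. By \eqref{eq:s}, a step inside $W$ changes $\sigma$ by at most a constant times its length. The $n$-th cycle starts at a point $(0,s_n)$. Let $\sigma_n=|s_n|^{2-q}$ and $b_n=s_n^q\le1/\sigma_n$. We bound the length $L_n$ of the path in this cycle in two ways.

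First, $C_j$ is a translate of $C_{j+1}$ by a vector of length at most $40/\sqrt j$. Hence $L_n\lesssim\sqrt{T_n}$. Second, the starting point lies within $b_n$ of every set $C_j$. So Lemma \ref{lm:cycle} gives $L_n\lesssim T_nb_n$ when $T_nb_n\le c_0$. Since $1\le p\le3/2$, the second bound when $T_nb_n\le c_0$, and the first otherwise, give
$$
\sigma_{n+1}-\sigma_n\lesssim L_n\lesssim T_n^p\,b_n^{p-1/2}\le T_n^p\,\sigma_n^{1/2-p}.
$$

For large $n$, consider the last $m\le n$ with $\sigma_m\le n^\theta$. For the cycles $m$ and $n$ use the first bound, which is $O(\sqrt n)$ by \eqref{eq:as}. For the cycles in between use the last display. Throughout the $n$-th cycle we obtain
$$
\sigma\lesssim n^\theta+\sqrt n+n^{1-\theta(p-1/2)}\lesssim n^\theta,
$$
that is, $s^q\gtrsim n^{-\theta q/(q-2)}$. By \eqref{eq:q} and \eqref{eq:as}, there are arbitrarily long cycles in which $s^q\ge8000/T_n$ throughout. This contradicts Lemma \ref{lm:eject}.

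So the orbit lies outside $W$ infinitely often. Almost surely every index occurs infinitely often, so a limit of the orbit would belong to every $C_j$ and would be the origin. Hence the orbit does not converge. \qed

\end{document}
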